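# Integrating many copies of inconsistent data

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Inconsistent low-dimensional distributions can be integrated by minimizing the I-aggregate, a weighted sum of I-divergences, and selecting the minimizer of maximal entropy. We ask what this rule returns when every source describes N independent copies of the domain. For finite variables and positive weights we prove that, as N grows, the minimum tends to a Körner entropy that depends only on the weights and on which sets of sources are consistent. We find the exact exponent of convergence. For strictly positive inputs the result becomes a lottery among finitely many distributions that do not depend on the weights. Each of them fits a maximal consistent set of sources exactly and then serves the other sources greedily. We determine the probability that a given source is fitted, and the whole limit when every proper subset of the sources is consistent. We also find the largest minimum that a given structure allows over all finite state spaces, both for arbitrary inputs and for inputs that agree on their overlaps.*

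KEYWORDS: *Knowledge integration, Inconsistent data, I-aggregate, Maximum entropy, Graph entropy*

## 1. Introduction

This paper is about the way a conflict among several sources is resolved when it is repeated many times. Let $X_v$, $v\in V=\{1,\dots,n\}$, be variables with finite sets of values $\mathbb X_v$. Source $j\in K=\{1,\dots,k\}$ supplies a distribution $P_j$ of the variables indexed by a nonempty set $E_j\subseteq V$. It has a weight $w_j>0$, and the weights sum to one. A set $J\subseteq K$ is *consistent* if some joint distribution has all $P_j$, $j\in J$, among its marginals. For an input set $\mathcal P=\{P_1,\dots,P_k\}$ that need not be consistent, Vomlel [VOM 04] proposed to minimize the *I-aggregate*

$$\psi(Q)=\sum_{j\in K}w_j\,I(P_j\parallel Q^{E_j})$$

and to select the minimizer of maximal entropy. Here $I$ is the I-divergence and $Q^{E_j}$ is the marginal of $Q$ on $E_j$.

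One of the axioms by which Shore and Johnson [SHO 80] justify maximum entropy says that independent systems may be treated separately or together. Suppose that there are $N$ individuals, and that source $j$ believes each of them to follow $P_j$, independently of the others. If the input set is consistent, then integration returns $N$ independent copies of the result for one individual. We ask what it returns if the input set is inconsistent.

EXAMPLE 1. — The example of [VOM 04] has three binary variables and three rules: $X_1=X_2$, $X_2=X_3$ and $X_1\neq X_3$. The distribution $P_j$ is defined on the two variables of rule $j$, has uniform one-dimensional marginals, and breaks its rule with probability $0.3$. Every configuration breaks at least one rule, so the input set is inconsistent.

With equal weights and one individual, the result is a compromise in which each rule is broken with probability $1/3$. With many individuals there is no compromise. We will show that the result picks one source at random, breaks its rule for about 40% of the individuals, and breaks each of the other two rules for about 30%.

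We prove that such behavior is general. Theorem 8 gives the limit of the minimal I-aggregate and the exact exponent of convergence, for every input set. Theorem 14 describes the integrated distribution itself, for strictly positive input sets. Theorem 20 gives the largest value that the minimum can take on a given structure $E_1,\dots,E_k$.

Earlier work covers the case $E_1=\dots=E_k=V$. There the minimizer is the mixture $\sum_jw_jP_j^{\otimes N}$, and Theorem 8 reduces to the known decay of posterior entropy at the Chernoff exponent [KAN 95]. It is also known that pooling rules fail to respect independence and irrelevant information [GEN 87, ADA 14]. For general structures the minimum of $\psi$ appears in physics, as the statistical strength of a Bell test [DAM 05] and as the relative entropy of contextuality [GRU 14]. Those papers evaluate it for particular inputs. The additivity results of [GRU 14] concern a different product, in which each copy chooses its own source. We know of no earlier description of the limit for general $E_j$.

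We write $\mathbb X$ for the product of all $\mathbb X_v$ and put $m=|\mathbb X|$. The restriction of $x\in\mathbb X$ to $A\subseteq V$ is $x^A\in\mathbb X^A$. The symbol $H$ denotes entropy, $|P-Q|$ is the $\ell_1$ distance, and logarithms are natural. An input set is *strictly positive* if no $P_j$ has a zero entry.

Section 2 defines the problem for $N$ copies, and Section 3 finds its limit value. Section 4 introduces a greedy fitting procedure, which Section 5 uses to describe the limit distribution. Section 6 treats the worst case. All proofs are collected in the appendix.

## 2. The I-aggregate of independent copies

DEFINITION 2. — *The $N$-fold input set has the same sets $E_j$ and the same weights as $\mathcal P$. Its variable $v$ takes values in $\mathbb X_v^N$, and its distributions are the products $P_j^{\otimes N}$. For a distribution $Q$ on $\mathbb X^N$ put*

$$\psi_N(Q)=\sum_{j\in K}w_j\,I(P_j^{\otimes N}\parallel Q^{E_j}),\qquad \Psi_N=\min_Q\psi_N(Q).$$

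*The minimizer of maximal entropy is denoted by $Q^\star_N$.*

The minimizers form a nonempty convex compact set. Hence $Q_N^\star$ is unique, and so it is *exchangeable*, that is, invariant under permutations of the copies.

The *type* of an array $\mathbf x\in\mathbb X^N$ is the empirical distribution of its $N$ entries. An *$N$-type* is a distribution whose values are multiples of $1/N$. On a set with at most $m$ elements there are at most $(N+1)^m$ $N$-types. The set $\Lambda(t)$ of arrays of type $t$ satisfies [COV 06, Section 11.1]

$$(N+1)^{-m}e^{NH(t)}\le|\Lambda(t)|\le e^{NH(t)},\qquad [1]$$

$$(N+1)^{-m}e^{-NI(t\parallel P)}\le P^{\otimes N}(\Lambda(t))\le e^{-NI(t\parallel P)}.\qquad [2]$$

The following optimality conditions are standard. They hold for any input set, so they apply to the $N$-fold one as well.

LEMMA 3. — *(a) If functions $\rho_j\ge0$ on $\mathbb X^{E_j}$ satisfy $\sum_jw_j\rho_j(x^{E_j})\le1$ for all $x$, then*

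$$\Psi_1\ge\sum_jw_j\sum_yP_j(y)\log\rho_j(y).$$

*(b) Let $Q$ minimize $\psi$. Put $r_j=P_j/Q^{E_j}$, with $r_j=0$ where $P_j=0$. Then $\sum_jw_jr_j(x^{E_j})\le1$ for all $x$, with equality if $Q(x)>0$.*

They imply that independence is lost as soon as there are two copies.

LEMMA 4. — *If $\mathcal P$ is inconsistent, then $\Psi_2<2\Psi_1$, and the two copies are dependent under every minimizer of $\psi_2$.*

REMARK 5. — The order of the arguments of $I$ matters. Let $\mathcal P$ be strictly positive and consider $\sum_jw_jI(Q^{E_j}\parallel P_j)$ instead of $\psi$. The divergence from a product distribution is superadditive and entropy is subadditive. Therefore the result for $N$ copies is the $N$-th power of the result for one.

## 3. Consistent subsets and the limit value

The next notion is the entropy of a convex corner [CSI 90]. For the independent sets of a graph it is Körner's graph entropy [KÖR 73].

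DEFINITION 6. — *Let $\mathcal L$ be a family of subsets of $K$ that contains all singletons and is closed under taking subsets. Its entropy is*

$$\Phi(\mathcal L)=\min_a\sum_{j\in K}w_j\log\frac1{a_j},$$

*where $a$ ranges over the convex hull of the indicator vectors of the members of $\mathcal L$.*

Thus one draws a member of $\mathcal L$ at random, and $a_j$ is the probability that it contains $j$. By strict convexity the minimum is attained at a unique vector $\alpha$, which is positive. Differentiating in the direction of an indicator vector gives

$$\sum_{j\in J}\frac{w_j}{\alpha_j}\le1\qquad\text{for all }J\in\mathcal L.\qquad [3]$$

In Sections 3 to 5, $\mathcal K$ is the family of consistent subsets of $K$, and $\alpha$ is its optimal vector. For a distribution $T$ on $\mathbb X$ we write

$$d_j(T)=I(T^{E_j}\parallel P_j).$$

The arguments here are in the opposite order to those in $\psi$.

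DEFINITION 7. — *A set $J\subseteq K$ is heavy if $\sum_{j\in J}w_j/\alpha_j>1$. The conflict exponent is*

$$C=\min_{J\text{ heavy}}\ \min_T\ \max_{j\in J}\,d_j(T),$$

*with $C=\infty$ if no set is heavy.*

By [3], heavy sets are inconsistent. The inner minimum is attained, by lower semicontinuity, so $C>0$.

THEOREM 8. — *For every input set, $\Psi_N$ is nondecreasing and tends to $\Phi(\mathcal K)$. If $C=\infty$, then $\Psi_N=\Phi(\mathcal K)$ for all $N$. Otherwise*

$$\lim_{N\to\infty}-\frac1N\log\bigl(\Phi(\mathcal K)-\Psi_N\bigr)=C.$$

The limit takes no account of how severe a conflict is. A slight disagreement eventually costs as much as a logical contradiction. The severity only determines how many copies are needed.

EXAMPLE 9. — In Example 1 every proper subset of $K$ is consistent. With equal weights, $\alpha_j=2/3$ and only $K$ is heavy. The minimum rises from $\Psi_1\approx0.0025$ to $\log(3/2)\approx0.405$. The exponent is $C=\frac13\log\frac{10}9+\frac23\log\frac{20}{21}\approx0.0026$.

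## 4. Greedy fitting procedure

In this section and the next, the input set is strictly positive. Then each $d_j$ is continuous, and it is a strictly convex function of $T^{E_j}$. The following procedure always serves the source that can still be served best.

DEFINITION 10. — *Start with $A=\emptyset$, and let $\mathcal F$ be the set of all distributions on $\mathbb X$. Repeat the following two steps $k$ times.*

1. *Choose $j\in K\setminus A$ and $T\in\mathcal F$ so that $d_j(T)$ is least.*
2. *Add $j$ to $A$, and keep in $\mathcal F$ only the distributions whose marginal on $E_j$ is $T^{E_j}$.*

*Return the element of $\mathcal F$ of maximal entropy. The possible outputs, over all ways of breaking ties, are the greedy distributions. They form the set $\mathcal G$.*

Once $j$ is chosen, $T^{E_j}$ is determined. It is the I-projection of $P_j$ to the convex compact set $\{R^{E_j}:R\in\mathcal F\}$. Hence $\mathcal G$ has at most $k!$ elements. The weights play no part in its definition.

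REMARK 11. — Put $J(G)=\{j:G^{E_j}=P_j\}$. The least divergence in step 1 stays zero as long as $A$ can be enlarged to a consistent set. Therefore $J(G)$ is a maximal consistent set for each $G\in\mathcal G$, and every maximal consistent set arises in this way. These sets are also the basis of Rescher and Manor's inference from inconsistent premises [RES 70].

## 5. The limit distribution

We write $T'\sim_AT$ if $T'^{E_j}=T^{E_j}$ for all $j\in A$. The main step is to show that the type of an array drawn from $Q_N^\star$ nearly satisfies every requirement of the greedy procedure.

The reason is as follows. Source $j$ gives an array of type $T$ a likelihood ratio of about $e^{-Nd_j(T)}$. When the marginal types of the sources in $A$ are held fixed, the minimizer favors arrays for which the weighted sum of the remaining ratios is largest. This sum is governed by its largest term, on which the weights have no asymptotic influence.

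LEMMA 12. — *Let $\mathcal P$ be strictly positive. There are numbers $\epsilon_N\to0$ such that, with $Q_N^\star$-probability at least $1-(k+1)/(N+1)$, the type $T$ has both of the following properties.*

*(a) For every proper subset $A$ of $K$ and every $N$-type $T'\sim_AT$,*

$$\min_{j\notin A}d_j(T)\le\min_{j\notin A}d_j(T')+\epsilon_N .$$

*(b) For every $N$-type $T'\sim_KT$ we have $H(T)\ge H(T')-\epsilon_N$.*

Part (b) uses the counting argument behind conditional limit theorems [CSI 84]. To pass to the limit we must approximate a distribution by types while keeping several marginals exactly fixed.

LEMMA 13. — *Let $N$-types $T_N$ tend to $T$ along an infinite set of values of $N$. Let $A\subseteq K$, $T'\sim_AT$ and $\epsilon>0$. For all large $N$ in this set there is an $N$-type $T_N'\sim_AT_N$ with $|T'_N-T'|<\epsilon$.*

We can now state the main result.

THEOREM 14. — *Let $\mathcal P$ be strictly positive, and let $T_N$ be the type of an array drawn from $Q_N^\star$.*

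*(a) The distance from $T_N$ to the finite set $\mathcal G$ tends to zero in probability.*

*(b) Let the law of $T_N$ converge along a subsequence, and let $\lambda_G$ be the mass of $G\in\mathcal G$ in the limit. Then*

$$\sum_{G:\ j\in J(G)}\lambda_G=\alpha_j\qquad\text{for all }j\in K.\qquad [4]$$

*(c) Along that subsequence, for each fixed $\ell$, the marginal of $Q_N^\star$ on $\ell$ copies tends to $\sum_G\lambda_GG^{\otimes\ell}$.*

*If only one probability vector $\lambda$ satisfies [4], then the whole sequence converges.*

The solution of [4] is unique for every minimal conflict. This covers, for example, all strictly positive inconsistent inputs on a cycle of pairs that agree on their one-dimensional marginals.

COROLLARY 15. — *Let $\mathcal P$ be strictly positive and inconsistent, with every proper subset consistent. Let $R_j$ be the I-projection of $P_j$ to the set of distributions on $\mathbb X^{E_j}$ that are consistent with all the other $P_i$ together. Let $G_j$ be the distribution of maximal entropy with marginals $R_j$ and $P_i$, $i\ne j$. Define $\tau$ by $\sum_j\min\{1,\tau w_j\}=k-1$. Then the marginal of $Q_N^\star$ on any fixed number $\ell$ of copies tends to*

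$$\sum_{j\in K}\max\{0,\,1-\tau w_j\}\;G_j^{\otimes\ell}.$$

*In particular, every source with $w_j\ge1/(k-1)$ is reproduced exactly in the limit.*

EXAMPLE 16. — In Example 1, the distribution $G_j$ breaks rule $j$ with probability $0.4$ and each of the other rules with probability $0.3$. Equal weights give the lottery described there.

Now take $w=(\frac12,\frac14,\frac14)$. For $N=1$ all three sources give way, and the rules are broken with probabilities of about $(0.32,0.34,0.34)$. In the limit, the probabilities for a single individual are exactly $(0.30,0.35,0.35)$. The mere presence of other individuals, whom every source regards as irrelevant, has removed the whole concession of the first source.

EXAMPLE 17. — Let $P_1(X_1,X_2)$, $P_2(X_2,X_3)$ and $P_3(X_1,X_3)$ be strictly positive, and suppose that every two of them disagree on their common variable. Then $\alpha=w$, so source $j$ is the one fitted exactly with limiting probability $w_j$. Suppose that source 1 is fitted and that

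$$I(P_1^{\{2\}}\parallel P_2^{\{2\}})<I(P_1^{\{1\}}\parallel P_3^{\{1\}}).$$

Then source 2 keeps its conditional distribution of $X_3$ given $X_2$, and source 3 is fitted only as far as this allows. This holds however small $w_2$ is compared with $w_3$.

## 6. The largest value of the I-aggregate

By Theorem 8, the largest minimum on a structure is found by making as few subsets consistent as possible. We fix $E_1,\dots,E_k$ and let the finite sets $\mathbb X_v$ vary.

An input set is *weakly consistent* if every two of its members have the same marginal on their common variables. A family of subsets of $V$ is *decomposable* if it can be ordered so that each member after the first meets the union of its predecessors inside a single predecessor. Vorobev [VOR 62] proved that weakly consistent distributions on a decomposable family are consistent.

DEFINITION 18. — *A set $J\subseteq K$ is safe if there is a decomposable family $\mathcal C$ such that each $E_j$, $j\in J$, lies in a member of $\mathcal C$, and each member of $\mathcal C$ lies in some $E_i$, $i\in K$. The safe sets form the family $\mathcal D$. The sets $J$ for which the $E_j$, $j\in J$, are pairwise disjoint form the family $\mathcal M$.*

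In database theory such a family $\mathcal C$ is called a tree projection, and it is known to govern the local consistency of relations [SAG 93, GRE 17]. Relations that agree on overlaps need not carry probabilities that agree, so we give a direct construction. It combines the modular equations of Atserias and Kolaitis [ATS 20] with the repeated unwinding of cycles used by Hubička, Konečný and Nešetřil [HUB 22].

LEMMA 19. — *Every structure has a weakly consistent input set such that $\{j:P_j(x^{E_j})>0\}$ is safe for all $x\in\mathbb X$.*

THEOREM 20. — *Fix the structure and the weights, and allow all finite state spaces. The largest value of $\Psi_1$ is $\Phi(\mathcal M)$ over all input sets, and $\Phi(\mathcal D)$ over weakly consistent input sets. In each case one input set attains the maximum for all weights. The suprema over strictly positive input sets are the same.*

The first value is the graph entropy of the intersection graph of the $E_j$. The second is zero exactly when $\{E_1,\dots,E_k\}$ is decomposable, so it is a quantitative form of Vorobev's theorem.

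EXAMPLE 21. — If the $E_j$ are distinct pairs, then the safe sets are the forests. For a cycle with equal weights we get $\log(k/(k-1))$, the value computed for the chain box in [GRU 14].

Next let the $E_j$ be all $r$-element subsets of $V$, with equal weights. In a decomposable ordering each $r$-set after the first brings a new variable, so a safe set has at most $n-r+1$ elements. The $r$-sets through a fixed $(r-1)$-set attain this bound. Symmetry and Jensen's inequality give

$$\Phi(\mathcal D)=\log\frac{\binom nr}{n-r+1}.$$

## 7. Conclusions

For one individual, minimizing the I-aggregate balances the sources against each other. For many individuals and strictly positive inputs it acts as a random priority rule. The weights decide how often each source is believed. The other sources are then served in an order, and by I-projections, that do not depend on the weights. A model of many similar units therefore gives a different kind of answer according to whether the units are integrated together or one at a time.

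Three questions remain. When [4] has several solutions, we have not determined which of them is selected, or whether the whole sequence converges. Theorem 14 assumes strict positivity, and zeros may require another procedure. Finally, the state spaces in Lemma 19 are very large, and we do not know the least size needed in Theorem 20.

## 8. References

[ADA 14] ADAMČÍK M., WILMERS G., "The irrelevant information principle for collective probabilistic reasoning", *Kybernetika*, vol. 50, 2014, p. 175–188.

[ATS 20] ATSERIAS A., KOLAITIS P. G., "Consistency, acyclicity, and positive semirings", arXiv:2009.09488, 2020.

[BEE 83] BEERI C., FAGIN R., MAIER D., YANNAKAKIS M., "On the desirability of acyclic database schemes", *J. ACM*, vol. 30, 1983, p. 479–513.

[COV 06] COVER T. M., THOMAS J. A., *Elements of Information Theory*, 2nd edition, Wiley, 2006.

[CSI 84] CSISZÁR I., "Sanov property, generalized I-projection and a conditional limit theorem", *Ann. Probab.*, vol. 12, 1984, p. 768–793.

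[CSI 90] CSISZÁR I., KÖRNER J., LOVÁSZ L., MARTON K., SIMONYI G., "Entropy splitting for antiblocking corners and perfect graphs", *Combinatorica*, vol. 10, 1990, p. 27–40.

[DAM 05] VAN DAM W., GILL R. D., GRÜNWALD P. D., "The statistical strength of nonlocality proofs", *IEEE Trans. Inform. Theory*, vol. 51, 2005, p. 2812–2835.

[GEN 87] GENEST C., WAGNER C. G., "Further evidence against independence preservation in expert judgement synthesis", *Aequationes Math.*, vol. 32, 1987, p. 74–86.

[GRE 17] GRECO G., SCARCELLO F., "The power of local consistency in conjunctive queries and constraint satisfaction problems", *SIAM J. Comput.*, vol. 46, 2017, p. 1111–1145.

[GRU 14] GRUDKA A. et al., "Quantifying contextuality", *Phys. Rev. Lett.*, vol. 112, 2014, 120401.

[HUB 22] HUBIČKA J., KONEČNÝ M., NEŠETŘIL J., "All those EPPA classes (strengthenings of the Herwig–Lascar theorem)", *Trans. Amer. Math. Soc.*, vol. 375, 2022, p. 7601–7667.

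[KAN 95] KANAYA F., HAN T. S., "The asymptotics of posterior entropy and error probability for Bayesian estimation", *IEEE Trans. Inform. Theory*, vol. 41, 1995, p. 1988–1992.

[KÖR 73] KÖRNER J., "Coding of an information source having ambiguous alphabet and the entropy of graphs", *Trans. Sixth Prague Conference on Information Theory*, Academia, 1973, p. 411–425.

[RES 70] RESCHER N., MANOR R., "On inference from inconsistent premisses", *Theory and Decision*, vol. 1, 1970, p. 179–217.

[SAG 93] SAGIV Y., SHMUELI O., "Solving queries by tree projections", *ACM Trans. Database Syst.*, vol. 18, 1993, p. 487–511.

[SHO 80] SHORE J. E., JOHNSON R. W., "Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy", *IEEE Trans. Inform. Theory*, vol. 26, 1980, p. 26–37.

[VOM 04] VOMLEL J., "Integrating inconsistent data in a probabilistic model", *J. Applied Non-Classical Logics*, vol. 14, 2004, p. 367–386.

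[VOR 62] VOROBEV N. N., "Consistent families of measures and their extensions", *Theory Probab. Appl.*, vol. 7, 1962, p. 147–163.

## A. Proofs

PROOF OF LEMMA 3. — (a) Let $\psi(Q)<\infty$. The inequality $\log u\le u-1$ gives

$$\sum_yP_j(y)\log\rho_j(y)-I(P_j\parallel Q^{E_j})=\sum_{y:P_j(y)>0}P_j(y)\log\frac{\rho_j(y)Q^{E_j}(y)}{P_j(y)}\le\sum_yQ^{E_j}(y)\rho_j(y)-1.$$

The weighted sum of the right-hand sides is at most zero.

(b) The minimum is finite, so $Q^{E_j}>0$ on the support of $P_j$. The derivative of $\psi$ at $Q$ towards the point mass at $x$ is $1-\sum_jw_jr_j(x^{E_j})$, and it must be nonnegative. Its mean under $Q$ is zero, so it vanishes on the support of $Q$. ■

PROOF OF LEMMA 4. — Let $Q$ minimize $\psi$, and suppose that $Q\otimes Q$ minimizes $\psi_2$. For $x$ in the support of $Q$, apply Lemma 3(b) at $x$ and at $(x,x)$. This gives

$$\sum_jw_jr_j(x^{E_j})=1=\sum_jw_jr_j(x^{E_j})^2.$$

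Hence $\sum_jw_j(r_j(x^{E_j})-1)^2=0$. So $P_j=Q^{E_j}$ on the support of $Q^{E_j}$, and therefore everywhere. This contradicts inconsistency.

Thus $\Psi_2<\psi_2(Q\otimes Q)=2\Psi_1$. On the other hand, $\psi_2(R\otimes R')=\psi(R)+\psi(R')\ge2\Psi_1$ for all $R$ and $R'$. ■

PROOF OF THEOREM 8. — Write $\Phi=\Phi(\mathcal K)$. Discarding a copy does not increase any I-divergence, so $\Psi_N\le\Psi_{N+1}$.

Write $\alpha=\sum_{L\in\mathcal K}\mu_L\mathbf 1_L$ as a convex combination. For each $L$ let $R_L$ have the marginals $P_j$, $j\in L$. The mixture $M=\sum_L\mu_LR_L^{\otimes N}$ satisfies

$$M^{E_j}\ge\alpha_jP_j^{\otimes N}\qquad\text{for all }j.\qquad [5]$$

Hence $\Psi_N\le\psi_N(M)\le\Phi$.

*Lower bound on $\Psi_N$.* Let $B_j$ be the set of arrays over $\mathbb X^{E_j}$ whose type $t$ has $I(t\parallel P_j)<C$. By the definition of $C$, the set $\{j:\mathbf x^{E_j}\in B_j\}$ is not heavy for any $\mathbf x$.

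If $C=\infty$, then $B_j$ is the support of $P_j^{\otimes N}$. Lemma 3(a) with $\rho_j=\mathbf 1_{B_j}/\alpha_j$ gives $\Psi_N\ge\Phi$.

Now let $C<\infty$. By [2], the complement of $B_j$ has $P_j^{\otimes N}$-probability at most $\delta=(N+1)^me^{-NC}$. Take $N$ so large that $\delta<1/2$. Put $\rho_j=(1-\delta)/\alpha_j$ on $B_j$ and $\rho_j=\delta$ elsewhere. Then $\sum_jw_j\rho_j\le(1-\delta)+\delta=1$. Since $(1-\delta)/\alpha_j>\delta$, Lemma 3(a) gives

$$\Psi_N\ge(1-\delta)\Phi+(1-\delta)\log(1-\delta)+\delta\log\delta .$$

Therefore $\Phi-\Psi_N\le e^{-NC+o(N)}$.

*Upper bound on $\Psi_N$.* Let $C<\infty$ be attained by a heavy set $J$ and a distribution $T$. Choose $N$-types $T_N\to T$ whose supports lie in that of $T$. For $j\in J$ put $\Lambda_j=\Lambda(T_N^{E_j})$ and $p_j=P_j^{\otimes N}(\Lambda_j)$. By [2],

$$p=\min_{j\in J}p_j\ge e^{-NC-o(N)}.$$

Let $U$ be uniform on $\Lambda(T_N)$. For $j\in J$ its marginal on $E_j$ is uniform on $\Lambda_j$, so it equals $P_j^{\otimes N}\mathbf 1_{\Lambda_j}/p_j$.

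For $\eta>0$ put $Q=(M+\eta pU)/(1+\eta p)$. Using [5], then $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, and $p\le p_j$, we get

$$\Phi-\psi_N(Q)\ge\sum_{j\in J}w_jp_j\log\Bigl(1+\frac{\eta p}{\alpha_jp_j}\Bigr)-\log(1+\eta p)\ge\eta p\Bigl(\sum_{j\in J}\frac{w_j}{\alpha_j}\Bigl(1-\frac{\eta}{2\alpha_j}\Bigr)-1\Bigr).$$

As $J$ is heavy, the last bracket is positive for some $\eta$ that does not depend on $N$. Hence $\Phi-\Psi_N\ge e^{-NC-o(N)}$. ■

PROOF OF LEMMA 12. — Write $Q=Q_N^\star$ and put

$$\epsilon_N=\frac{(2m+1)\log(N+1)-\log\min_jw_j}{N}.$$

(a) Let $p_j(t)$ and $q_j(t)$ be the probabilities of $\Lambda(t)$ under $P_j^{\otimes N}$ and $Q^{E_j}$. Both distributions are exchangeable. So the ratio $r_j$ of Lemma 3(b) equals $p_j(t)/q_j(t)$ on $\Lambda(t)$, and we denote this value by $r_j(t)$. Since $q_j\le1$, [2] shows that every $N$-type $T'$ satisfies

$$r_j(T'^{E_j})\ge(N+1)^{-m}e^{-Nd_j(T')}.\qquad [6]$$

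For each $j$, the types $t$ with $q_j(t)<(N+1)^{-m-1}$ have total probability at most $1/(N+1)$. Hence, outside an event of probability at most $k/(N+1)$, the type $T$ has positive probability and satisfies

$$r_j(T^{E_j})\le(N+1)^{m+1}e^{-Nd_j(T)}\qquad\text{for all }j.\qquad [7]$$

Take such a $T$ and an $N$-type $T'\sim_AT$. Lemma 3(b) gives

$$\sum_jw_jr_j(T'^{E_j})\le1=\sum_jw_jr_j(T^{E_j}).$$

The terms with $j\in A$ are the same on both sides, and we cancel them. By [6] and [7], for each $i\notin A$,

$$w_i(N+1)^{-m}e^{-Nd_i(T')}\le(N+1)^{m+1}\exp\Bigl(-N\min_{j\notin A}d_j(T)\Bigr).$$

Taking logarithms gives (a).

(b) Put two arrays in the same class if their types are related by $\sim_K$. Let $\bar Q$ be obtained by spreading the $Q$-probability of each class uniformly over that class. Then $\bar Q$ is exchangeable, and each marginal type has the same law under $\bar Q$ as under $Q$. An exchangeable distribution is determined by the law of its type, so $\bar Q^{E_j}=Q^{E_j}$ for all $j$. Thus $\bar Q$ is a minimizer with $H(\bar Q)\ge H(Q)$, and therefore $\bar Q=Q$.

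Fix a class, and let $\bar H$ be the largest entropy of a type in it. By [1], the class has at least $(N+1)^{-m}e^{N\bar H}$ arrays. At most $(N+1)^me^{N(\bar H-\epsilon_N)}$ of them have a type of entropy below $\bar H-\epsilon_N$. The ratio of the second number to the first is at most $1/(N+1)$. Since $Q$ is uniform on each class, (b) fails with probability at most $1/(N+1)$. ■

PROOF OF LEMMA 13. — Consider the vectors $u\in\mathbb R^{\mathbb X}$ that have zero sum, have zero marginals on $E_j$ for $j\in A$, and satisfy $u(x)\ge0$ whenever $T(x)=0$. They form a polyhedral cone defined by rational conditions, so rational vectors are dense in it.

For $0<\theta<1$ the cone contains $\theta(T'-T)$, and $T+\theta(T'-T)$ is positive on the support of $T$. Taking $\theta$ near one, we find a rational $u$ in the cone such that $T+u$ is positive on the support of $T$ and $|T+u-T'|<\epsilon$.

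Let $D$ be a positive integer such that $Du$ is integral, and put

$$T_N'=T_N+\frac{\lfloor N/D\rfloor}{N}\,Du .$$

This vector has entries in $\frac1N\mathbb Z$, sums to one, and has the marginals of $T_N$ on $E_j$ for $j\in A$. It tends to $T+u$. It is nonnegative outside the support of $T$, and positive on that support for large $N$. ■

PROOF OF THEOREM 14. — (a) Call an $N$-type *good* if it has both properties of Lemma 12. The type $T_N$ is good with probability tending to one. By compactness it suffices to show that every limit $T$ of good $N$-types, along a sequence $N\to\infty$, belongs to $\mathcal G$.

The functions $d_j$ and $H$ are continuous. Lemmas 12 and 13 therefore give, for all distributions $T'$,

$$\min_{j\notin A}d_j(T)\le\min_{j\notin A}d_j(T')\qquad\text{if }A\ne K\text{ and }T'\sim_AT,\qquad [8]$$

$$H(T)\ge H(T')\qquad\text{if }T'\sim_KT.\qquad [9]$$

Order the sources so that $d_{j_1}(T)\le\dots\le d_{j_k}(T)$. Suppose that the greedy procedure has chosen the pairs $(j_1,T),\dots,(j_{i-1},T)$. Then $A=\{j_1,\dots,j_{i-1}\}$ and $\mathcal F=\{T':T'\sim_AT\}$. By [8], the pair $(j_i,T)$ is an admissible next choice. After $k$ such choices the procedure returns $T$, by [9].

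(b) Let $b_j$ be the left-hand side of [4]. Each $J(G)$ is consistent, so $b$ lies in the convex hull that defines $\Phi(\mathcal K)$.

Choose $\epsilon>0$ smaller than all nonzero distances $|G^{E_j}-P_j|$ with $G\in\mathcal G$ and $j\in K$. Consider the event that the marginal type on $E_j$ is within $\epsilon$ of $P_j$. Its probability under $P_j^{\otimes N}$ tends to one. Its probability under $Q_N^\star$ tends to $b_j$ along the subsequence. Passing to the partition formed by this event and its complement does not increase the I-divergence, so

$$\liminf I\bigl(P_j^{\otimes N}\parallel (Q_N^\star)^{E_j}\bigr)\ge\log\frac1{b_j}.$$

Since $\Psi_N\le\Phi(\mathcal K)$, we obtain $\sum_jw_j\log(1/b_j)\le\Phi(\mathcal K)$. The optimal vector is unique, so $b=\alpha$.

(c) By exchangeability, given $T_N$, any $\ell$ copies form a sample without replacement from a population of size $N$ and type $T_N$. The law of this sample is within $\ell^2/N$ of $T_N^{\otimes\ell}$. Taking expectations gives (c).

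Finally, every subsequence of the laws of $T_N$ has a convergent subsequence, whose limit is carried by $\mathcal G$ and satisfies [4]. This proves the last assertion. ■

PROOF OF COROLLARY 15. — By Remark 11, the greedy procedure first fits all sources but one exactly. Hence $\mathcal G=\{G_1,\dots,G_k\}$ with $J(G_j)=K\setminus\{j\}$, and [4] says that $\lambda_{G_j}=1-\alpha_j$.

The convex hull in Definition 6 is $\{a\in[0,1]^k:\sum_ja_j\le k-1\}$. The Kuhn–Tucker conditions give $\alpha_j=\min\{1,\tau w_j\}$. Moreover $k-1=\sum_j\alpha_j\le\tau$, so $\alpha_j=1$ whenever $w_j\ge1/(k-1)$. ■

PROOF OF LEMMA 19. — For a weakly consistent input set and a set $S$ contained in some $E_i$, write $P_S=P_i^S$. This does not depend on $i$. For $x\in\mathbb X$ let $\Delta(x)$ be the family of all such $S$ with $P_S(x^S)>0$. It is closed under taking subsets. Call it *cyclic* if its maximal members do not form a decomposable family.

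A family is decomposable if and only if its graph is chordal and each clique of that graph lies in a member [BEE 83]. Here two variables are adjacent if they lie in a common member. So for cyclic $\Delta(y)$ we can choose a set $W_y$ that is either a chordless cycle of length at least four, or a minimal clique not in $\Delta(y)$.

Let $F_{y,1},F_{y,2},\dots$ be the maximal members of $\Delta(y)$ among those contained in $W_y$. They are the edges of the cycle in the first case, and all subsets of $W_y$ of size $|W_y|-1$ in the second. In both cases every element of $W_y$ lies in the same number $q_y\ge2$ of these sets.

*One round.* We construct a new input set. A new value of variable $v$ consists of an old value $x_v$ and, for each $y$ with cyclic $\Delta(y)$, a residue $z_{v,y}$ modulo $q_y$. For $S$ contained in some $E_i$, define $P'_S$ as follows. Draw $x^S$ from $P_S$, and put

$$S_y=\{v\in S\cap W_y:x_v=y_v\}.$$

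Then $S_y\in\Delta(y)$, so $S_y$ lies in some $F_{y,s}$. Independently for each $y$, draw $(z_{v,y})_{v\in S}$ uniformly. If $S_y$ equals some $F_{y,s}$, make this draw subject to

$$\sum_{v\in F_{y,s}}z_{v,y}\equiv\begin{cases}1&\text{if }s=1,\\0&\text{otherwise}\end{cases}\pmod{q_y}.\qquad [10]$$

We check that $P'_S$ has the marginal $P'_{S'}$ on every $S'\subseteq S$. Fix $x^S$ and $y$. If $S_y=F_{y,s}\subseteq S'$, then both definitions impose [10]. In every other case the residues on $S'$ are uniform under $P'_S$, because an equation imposes nothing once one of its variables is summed out. In those cases $S'_y=S_y\cap S'$ is a proper subset of some $F_{y,s}$, so $P'_{S'}$ imposes no equation either. Thus the distributions $P'_{E_i}$ form a weakly consistent input set.

For a new configuration $x'=(x,z)$ we clearly have $\Delta'(x')\subseteq\Delta(x)$. If $\Delta(x)$ is cyclic, the inclusion is strict. Otherwise every $F_{x,s}$ would belong to $\Delta'(x')$, and $z$ would satisfy all the equations [10] for $y=x$. Their sum reads $q_x\sum_{v\in W_x}z_{v,x}\equiv1\pmod{q_x}$, which is impossible.

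*Iteration.* Start with one-valued variables and perform $2^n$ rounds. Suppose that $J=\{j:P_j(x^{E_j})>0\}$ is not safe for some final configuration $x$. Project $x$ back to every earlier stage. At each stage the family $\Delta$ contains all $E_j$ with $j\in J$. It is therefore cyclic, since otherwise its maximal members would show that $J$ is safe. We obtain a strictly decreasing chain of $2^n+1$ nonempty families of subsets of $V$, which is impossible. ■

PROOF OF THEOREM 20. — Members of $\mathcal M$ are consistent for every input set, by taking products. Now let the input set be weakly consistent, and let $J$ be safe, with family $\mathcal C$. The marginals $P_S$, $S\in\mathcal C$, have a joint extension by Vorobev's theorem, so $J$ is consistent. Enlarging a family cannot increase its entropy. Theorem 8 thus gives $\Psi_1\le\Phi(\mathcal M)$ in the first case and $\Psi_1\le\Phi(\mathcal D)$ in the second.

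For attainment, let $\mathcal L$ be $\mathcal M$ or $\mathcal D$. We need an input set with $\{j:P_j(x^{E_j})>0\}\in\mathcal L$ for all $x$. For $\mathcal D$ it is given by Lemma 19. For $\mathcal M$ take $\mathbb X_v=K$ and let $P_j$ be the point mass at $(j,\dots,j)$. Neither construction depends on the weights.

Let $\alpha$ be the optimal vector of $\mathcal L$. Put $\rho_j=1/\alpha_j$ on the support of $P_j$ and $\rho_j=0$ elsewhere. By [3], Lemma 3(a) applies, and it gives $\Psi_1\ge\Phi(\mathcal L)$.

Finally, mix each $P_j$ with the uniform distribution, using the same small coefficient for all $j$. This gives strict positivity and preserves weak consistency. The I-divergence is jointly lower semicontinuous and $Q$ ranges over a compact set, so $\Psi_1$ is lower semicontinuous in the input set. The suprema over strictly positive input sets are therefore the same. ■
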